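\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\tm}{\tau_{\max}}
\DeclareMathOperator{\card}{card}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On a sharp condition for the scalability of networks\\ rejecting polynomial disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the scalability of nonlinear networks with bounded delays whose multiplex protocols reject polynomial disturbances. The available conditions ask for a block diagonally dominant Jacobian. We assume instead that the undisturbed error is exponentially stable with rate $\sigma$ in a $q$-norm, for example the Euclidean norm, uniformly in the network size. Let $g$ be the exponential growth rate of the neighbourhoods in the graph and $c$ a propagation speed computed from the Jacobian, both finite. We prove that the network is scalable if $gc<q\sigma$, and that the effect of a residual disturbance then decays exponentially with distance. For finite $q$ and on every bounded-degree topology with $g>0$, this threshold and the resulting convergence rate are optimal in the worst case over time-varying networks. On undirected topologies with $g=0$, such as strings and lattices, and for finite $c$, uniform Euclidean exponential stability is necessary and sufficient for exponential scalability. For robot formations on these topologies, with sector-bounded couplings, we obtain explicit gains when all measurements are delayed and each robot is only within a bounded number of hops of one that measures the leader.
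\end{abstract}

\section{Introduction}

A protocol for a large network has to do more than stabilize it. It should cancel the structured part of the disturbances, and the deviation that the remaining part causes at any one agent should stay bounded as agents are added. The second property is called \emph{scalability}. \citet{XR22} obtained both properties for ramp disturbances with a multiplex architecture, under a condition which makes each agent's own delay-free feedback dominate all of its couplings. Many designs rely on energy or passivity arguments and have no such dominance. They are stable in the Euclidean norm, and the direct passage from that norm to the worst-agent norm loses a factor $\sqrt N$ in a network of $N$ agents. In this paper we: (1) give a condition under which this loss does not occur; (2) show that its threshold cannot be improved; (3) apply it to a formation control problem that diagonal dominance cannot handle.

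\subsubsection*{Related works.}
Size-independent bounds have been derived from Lyapunov and small-gain conditions \citep{BK18,Silva24} and from contraction in a max-type norm \citep{MRS19,XRM21}. Integral action was added for platoons by \citet{Knorn14} and \citet{Silva21}, and multiplex integral control goes back to \citet{BdB16}. The closest results are Proposition~1 of \citet{XR22} and its extension to polynomials of any degree, with one common delay \citep{XR22b}. Heterogeneous delays are treated in \citet{XR22c}, where stability is proved and scalability is left as future work. All three papers give sufficient conditions based on block row diagonal dominance.

The link between volume growth and the choice of norm is classical for linear time-invariant problems. Under uniform subexponential growth, the spectrum of a Laplace operator is the same in all $L^q$ spaces \citep{Sturm93,BHK13}, and Sturm shows that exponential growth can destroy this property. \citet{MS17} transfer exponential stability from $\ell^2$ to algebras of spatially decaying matrices for linear time-invariant systems indexed by subsets of $\mathbb Z^d$. These results do not cover nonlinear, time-varying or delayed dynamics. We use a finite propagation estimate in the spirit of \citet{LR72}. Combining such an estimate with decay on a finite region is a known technique for spin systems \citep{SZ92}.

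\subsubsection*{Statement of contributions.}
We consider nonlinear networks with any number of multiplex layers and with bounded, heterogeneous, time-varying delays.
(i) Uniform exponential stability with rate $\sigma$ in a $q$-norm implies scalability, with exponential decay in space, if the growth rate $g$ and the speed $c$ are finite and $gc<q\sigma$ (Proposition~\ref{prop:main}). Neither diagonal dominance nor contraction is needed. The hypotheses of Xie and Russo are a special case of $q=\infty$, where the topology is unrestricted.
(ii) On undirected topologies with $g=0$, and for $c<\infty$, this stability property is also necessary for exponential scalability, whatever $q$ is (Corollary~\ref{cor:iff}).
(iii) For $q<\infty$ and on \emph{every} topology with $0<g<\infty$, linear time-varying networks show that neither the threshold nor the convergence rate can be improved (Proposition~\ref{prop:sharp}). We know of no earlier exact threshold of this kind.
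(iv) For formations on undirected topologies with $g=0$ and strictly sector-bounded couplings, scalable gains exist exactly when the hop distance to the robots that measure the leader is bounded. We give such gains for any polynomial degree and any delay bound (Proposition~\ref{prop:robots}).

\section{Mathematical preliminaries}

We write $\abs{\cdot}_p$ for the vector $p$-norm, and $\norm{\cdot}_p$ and $\mu_p(\cdot)$ for the matrix norm and the matrix measure that it induces. Both are convex and subadditive. For a stack $e$ of blocks $e_1,\dots,e_N$ we set $\abs{e}_{p,q}:=\abs{(\abs{e_1}_p,\dots,\abs{e_N}_p)}_q$. For signals, given a delay bound $\tm\ge0$,
\[
\norm{w_i}_{\sL^p_\infty}:=\sup_t\abs{w_i(t)}_p,\qquad
[e_i]_s:=\max_{s-\tm\le t\le s}\abs{e_i(t)}_p,\qquad
[e]_s:=([e_1]_s,\dots,[e_N]_s).
\]
The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. We use the standard fact that $\dot y=Ay+f$ implies $\frac{d}{dt}\abs{y}\le\mu(A)\abs{y}+\abs{f}$ almost everywhere, in any norm. We also need a variant of Halanay's inequality, cf.\ \citet{WYW08}.

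\begin{lemma}\label{lem:halanay}
Let $u_1,\dots,u_N:[s-\tm,t_1)\to\R_{\ge0}$ be continuous, and locally absolutely continuous on $[s,t_1)$. Put $\bar u(t):=\max_i\max_{t-\tm\le t'\le t}u_i(t')$. Suppose that, for some $\nu\in\R$, all $i$ and almost all $t\ge s$,
\[
\dot u_i\le a_i(t)u_i+b_i(t)\bar u(t)+W(t),\qquad a_i(t)+b_i(t)\max\{1,e^{-\nu\tm}\}\le\nu,
\]
where $a_i,b_i,W$ are locally integrable and $b_i,W\ge0$. Then
\[
u_i(t)\le e^{\nu(t-s)}\bar u(s)+\int_s^te^{\nu(t-t')}W(t')\,dt',\qquad s\le t<t_1 .
\]
\end{lemma}
\begin{proof}
Let $U(t)$ be the right-hand side with $\bar u(s)+\varepsilon$ in place of $\bar u(s)$, and let $U(t)=U(s)$ for $t<s$. Since $e^{-\nu t}U(t)$ is nondecreasing for $t\ge s$, we have $U(t')\le\max\{1,e^{-\nu\tm}\}U(t)$ for $t-\tm\le t'\le t$. Suppose that $t^\ast$ is the first time at which some $u_i$ reaches $U$. As $\dot U=\nu U+W$, we get $\frac{d}{dt}(u_i-U)\le a_i(u_i-U)$ on $[s,t^\ast]$. Hence $u_i(t^\ast)<U(t^\ast)$, a contradiction. Now let $\varepsilon\to0$.
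\end{proof}

A \emph{topology} is a sequence of directed graphs on $\{1,\dots,N\}$, for infinitely many $N$, given by neighbour sets $\sN_i$. The distance $\rho_{ij}$ is the least $r$ for which there is a chain $i=i_0,\dots,i_r=j$ with $i_{k+1}\in\sN_{i_k}$, and is $\infty$ if there is no chain. A maximum containing a weight such as $e^{-\theta\rho_{ij}}$ runs over the $j$ with $\rho_{ij}<\infty$. We define
\begin{equation}\label{eq:growth}
V(r):=\sup_{N,i}\card\{j:\rho_{ij}\le r\},\qquad g:=\lim_{r\to\infty}\frac{\ln V(r)}{r}.
\end{equation}
For integers, $V(r+r')\le V(r)V(r')$. By Fekete's lemma the \emph{growth rate} $g$ exists and $V(r)\ge e^{gr}$ for integer $r\ge 1$. It is finite exactly when $\card(\sN_i)$ is bounded. Strings and lattices have $g=0$. So do agents placed in $\R^d$ with a minimum spacing and a maximum link length, because then $V(r)=O(r^d)$.

\section{Statement of the control problem}

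For each $N$, agent $i$ has a state $x_i\in\R^n$ and obeys
\begin{equation}\label{eq:agent}
\dot x_i=f_i(x_i,t)+u_i(t)+\bar d_i(t)+w_i(t),\qquad t\ge t_0 .
\end{equation}
Here $\bar d_i$ is an unknown polynomial of degree less than $m$, with $m\ge1$, and the residual disturbance $w_i$ is piecewise continuous. The protocol has $m$ multiplex layers:
\begin{equation}\label{eq:protocol}
\begin{aligned}
u_i&=h_{i,0}(X_i(t),t)+r_{i,1},\\
\dot r_{i,k}&=h_{i,k}(X_i(t),t)+r_{i,k+1},\qquad k=1,\dots,m,\qquad r_{i,m+1}:=0,
\end{aligned}
\end{equation}
where $X_i(t):=\bigl(x(t),x(t-\tau_{i,1}(t)),\dots,x(t-\tau_{i,Q}(t))\bigr)$ and $x$ stacks the $x_i$. The function $h_{i,k}$ involves only agent $i$ and the agents in $\sN_i$. Leader signals enter through its dependence on $t$. The delays are piecewise continuous with values in $[0,\tm]$. The functions $f_i,h_{i,k}$ are $C^1$ in the states. They and their Jacobians are piecewise continuous in $t$ and bounded on bounded sets. Initial histories are continuous.

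The numbers $n,m,\tm,t_0$ are the same for all $N$. By a \emph{network} we mean the whole family of closed loops, and a constant is \emph{uniform} if it depends neither on $N$, nor on the agent, nor on the initial time. The setting of \citet{XR22} has $m=2$ and one common delay.

Let $x^\ast$ be a desired solution, so that $\dot x_i^\ast=f_i(x_i^\ast,t)$ for $t\ge t_0$, and let $X_i^\ast$ be $X_i$ evaluated along it. Following \citet{XR22,XR22b}, we put
\[
\zeta_{i,k}:=r_{i,k}+\bar d_i^{(k-1)},\qquad
e_i:=T_i\,(x_i-x_i^\ast,\zeta_{i,1},\dots,\zeta_{i,m}),\qquad
\tilde w_i:=T_i\,(w_i,0,\dots,0).
\]
The $T_i$ are any constant matrices such that $\norm{T_i}_p$ and $\norm{T_i^{-1}}_p$ are uniformly bounded. Since $\bar d_i^{(m)}=0$, the $\zeta_{i,k}$ satisfy the same equations as the $r_{i,k}$. The error dynamics therefore has the form
\begin{equation}\label{eq:error}
\dot e_i=F_i\bigl(e(t),e(t-\tau_{i,1}(t)),\dots,e(t-\tau_{i,Q}(t)),t\bigr)+\tilde w_i(t),
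\end{equation}
in which the polynomials no longer appear. Let $A_{ij}^{(l)}$ be the Jacobian of $F_i$ with respect to $e_j$ in the argument number $l$, where $l=0$ is the delay-free one. For $\theta\ge0$, define
\begin{equation}\label{eq:nu}
\nu(\theta):=\sup\Bigl\{\mu_p\bigl(A_{ii}^{(0)}\bigr)+\sum_{l\ge1}\norm{A_{ii}^{(l)}}_p+e^{\theta}\sum_{j\ne i}\sum_{l\ge0}\norm{A_{ij}^{(l)}}_p\Bigr\},
\end{equation}
with the supremum taken over $N$, $i$ and all arguments. With $\nu_+:=\max\{\nu,0\}$, the \emph{propagation speed} is
\begin{equation}\label{eq:speed}
c:=\inf_{\theta>0}\frac{\nu_+(\theta)}{\theta}\in[0,\infty].
\end{equation}

\begin{remark}
Formula \eqref{eq:speed} has the form of the spreading speed of population models \citep{Wein82}. The speed is finite whenever $\sum_{j,l}\norm{A_{ij}^{(l)}}_p$ is uniformly bounded, however large the bound. Diagonal dominance is the sign condition $\nu(0)<0$.
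\end{remark}

\subsection{Control goal}

The protocol should reject the $\bar d_i$ and keep the effect of the $w_i$ bounded independently of $N$.

\begin{definition}\label{def:scal}
The network \eqref{eq:agent}--\eqref{eq:protocol} is \emph{$\sL_\infty^p$-Input-to-State Scalable}, or \emph{scalable}, if there are $\beta\in\mathcal{KL}$ and $\gamma_w\in\mathcal K$ such that, for all $N$, all solutions and all $t\ge t_0$,
\[
\max_i\abs{x_i(t)-x_i^\ast(t)}_p\le\beta\bigl(\max_i[e_i]_{t_0},t-t_0\bigr)+\gamma_w\bigl(\max_i\norm{w_i}_{\sL^p_\infty}\bigr).
\]
It is \emph{exponentially scalable with rate $\lambda>0$} if there is a uniform $C$ such that every solution started at any time $s\ge t_0$ satisfies
\[
\max_i\abs{e_i(t)}_p\le Ce^{-\lambda(t-s)}\max_i[e_i]_s+C\max_i\norm{w_i}_{\sL^p_\infty},\qquad t\ge s.
\]
\end{definition}

The first notion is that of \citet{XR22}, with their two $\mathcal{KL}$ terms merged. The second implies the first. Both imply that $x_i-x_i^\ast\to0$ when $w=0$, whatever the polynomials are.

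\section{Technical results}

We first bound the influence that distant agents can have in a given time.

\begin{lemma}\label{lem:cone}
Let $\theta\ge0$ and $\nu:=\nu_+(\theta)<\infty$. Let $e$ and $\hat e$ solve \eqref{eq:error} on $[s,t]$ with arbitrary piecewise continuous inputs $\tilde w$ and $\hat w$. Then $y:=e-\hat e$ satisfies, for each $i$,
\[
\abs{y_i(t)}_p\le e^{\nu(t-s)}\max_je^{-\theta\rho_{ij}}[y_j]_s+\int_s^te^{\nu(t-t')}\max_je^{-\theta\rho_{ij}}\abs{\tilde w_j(t')-\hat w_j(t')}_p\,dt'.
\]
\end{lemma}
\begin{proof}
Put $\tau_{j,0}:=0$. By the mean value theorem,
\[
\dot y_j=\sum_{k,l}\hat A_{jk}^{(l)}(t)\,y_k(t-\tau_{j,l}(t))+\tilde w_j-\hat w_j,
\]
where $\hat A_{jk}^{(l)}$ is the average of $A_{jk}^{(l)}$ over the segment that joins the two arguments of $F_j$. By convexity, the expression in braces in \eqref{eq:nu} is at most $\nu$ for these averages too. Fix $i$. The set of $j$ with $\rho_{ij}<\infty$ contains the neighbours of its members, and on it we put $u_j:=e^{-\theta\rho_{ij}}\abs{y_j}_p$. If $k\in\sN_j$, then $\rho_{ik}\le\rho_{ij}+1$, so $e^{-\theta\rho_{ij}}\abs{y_k}_p\le e^\theta u_k$. Lemma~\ref{lem:halanay} thus applies, with $a_j=\mu_p(\hat A_{jj}^{(0)})$ and with $b_j$ equal to the sum of the other terms in \eqref{eq:nu}.
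\end{proof}

The main result is the following.

\begin{proposition}\label{prop:main}
Suppose that the network \eqref{eq:agent}--\eqref{eq:protocol} satisfies the following conditions for some $q\in[1,\infty]$, $M\ge1$ and $\sigma>0$:
\begin{itemize}
\item[C1] $h_{i,k}(X_i^\ast(t),t)=0$ for all $N,i,k$ and $t\ge t_0$;
\item[C2] when $w=0$, for all $N$ and $s\ge t_0$, every solution started at time $s$ satisfies
\[
\abs{e(t)}_{p,q}\le Me^{-\sigma(t-s)}\abs{[e]_s}_q,\qquad t\ge s;
\]
\item[C3] either $q,g,c$ are finite and $gc<q\sigma$, or $q=\infty$ and $\nu(0)<\infty$.
\end{itemize}
Let $\lambda^\ast:=\sigma$ if $q=\infty$, and otherwise
\begin{equation}\label{eq:rate}
\lambda^\ast:=\sup_{\theta>0,\ \nu(\theta)<\infty}\ \frac{q\sigma\theta-g\,\nu_+(\theta)}{q\theta+g}.
\end{equation}
Then $\lambda^\ast>0$, and the network is exponentially scalable with every rate $\lambda\in(0,\lambda^\ast)$. More precisely, for each such $\lambda$ there are uniform constants $C$ and $\gamma\ge0$, with $\gamma>0$ if $c<\infty$, such that for all $i$ and $t\ge s\ge t_0$
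\begin{equation}\label{eq:main}
\abs{e_i(t)}_p\le Ce^{-\lambda(t-s)}\max_je^{-\gamma\rho_{ij}}[e_j]_s+C\max_je^{-\gamma\rho_{ij}}\norm{w_j}_{\sL^p_\infty}.
\end{equation}
\end{proposition}

\begin{proof}
By C1, $e=0$ solves \eqref{eq:error} with zero input. Comparing with it in Lemma~\ref{lem:cone} shows that all solutions exist for all future times. Positivity of $\lambda^\ast$ follows from C3 and \eqref{eq:speed}.

Assume first that $c<\infty$. Put $\eta:=g/q$. For $q=\infty$ we read $\eta=0$ and $V(r)^{1/q}=1$. Since $\lambda<\lambda^\ast$, there is $\theta>0$ such that $\nu:=\nu_+(\theta)$ is finite and $\eta(\nu+\lambda)<(\sigma-\lambda)\theta$. Any $v$ slightly larger than $(\nu+\lambda)/\theta$ then satisfies
\begin{equation}\label{eq:v}
\eta v-\sigma<-\lambda,\qquad \nu-\theta v<-\lambda .
\end{equation}
For a positive integer $R$, let
\[
H:=R/v,\qquad \varphi(t):=MV(R)^{1/q}e^{-\sigma t}+e^{\nu t-\theta R}.
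\]
As $R\to\infty$ we have $V(R)^{1/q}=e^{(\eta v+o(1))H}$. By \eqref{eq:v}, we can fix $R$ so large that $H\ge\tm$ and
\begin{equation}\label{eq:half}
2\varphi(t)\le e^{-\lambda H}\qquad\text{for }H-\tm\le t\le H .
\end{equation}
Set $\gamma:=\min\{\theta,(\ln2)/R\}$, $\Gamma:=He^{\nu H}$ and
\[
E_i(s):=\max_je^{-\gamma\rho_{ij}}[e_j]_s,\qquad W_i:=\max_je^{-\gamma\rho_{ij}}\norm{\tilde w_j}_{\sL^p_\infty}.
\]

Fix $i$ and $s$. Let $\hat e$ be the solution with zero input whose history at time $s$ agrees with that of $e$ at the agents with $\rho_{ij}\le R$, and is zero at all others. At most $V(R)$ blocks of this history are nonzero, and each is bounded by $e^{\gamma R}E_i(s)$. So C2 gives
\[
\abs{\hat e_i(s+t)}_p\le MV(R)^{1/q}e^{-\sigma t}e^{\gamma R}E_i(s).
\]
The histories of $e$ and $\hat e$ differ only where $\rho_{ij}>R$. As $\gamma\le\theta$, Lemma~\ref{lem:cone} gives
\[
\abs{e_i(s+t)-\hat e_i(s+t)}_p\le e^{\nu t}e^{-(\theta-\gamma)R}E_i(s)+te^{\nu t}W_i .
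\]
Adding the two bounds and using $e^{\gamma R}\le2$, we find
\begin{equation}\label{eq:step}
\abs{e_i(s+t)}_p\le2\varphi(t)E_i(s)+\Gamma W_i,\qquad 0\le t\le H .
\end{equation}
In particular, \eqref{eq:half} yields $[e_j]_{s+H}\le e^{-\lambda H}E_j(s)+\Gamma W_j$ for every $j$. The triangle inequality for $\rho$ gives $e^{-\gamma\rho_{ij}}E_j\le E_i$ and $e^{-\gamma\rho_{ij}}W_j\le W_i$. Hence $E_i(s+H)\le e^{-\lambda H}E_i(s)+\Gamma W_i$, and by induction
\[
E_i(s+kH)\le e^{-\lambda kH}E_i(s)+\frac{\Gamma W_i}{1-e^{-\lambda H}},\qquad k=0,1,\dots
\]
Now apply \eqref{eq:step} from the time $s+kH$. With $\bar\varphi:=\max_{[0,H]}\varphi$, we obtain for all $t\ge s$
\[
\abs{e_i(t)}_p\le2\bar\varphi e^{\lambda H}e^{-\lambda(t-s)}E_i(s)+\Gamma\Bigl(1+\frac{2\bar\varphi}{1-e^{-\lambda H}}\Bigr)W_i .
\]
All constants are uniform and the $T_j$ are uniformly bounded, so \eqref{eq:main} follows.

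If $c=\infty$, then $q=\infty$. Take $\theta=\gamma=0$ and $\nu=\nu_+(0)$, and let $\hat e$ keep the history of all agents with $\rho_{ij}<\infty$. Then \eqref{eq:step} holds with $\varphi(t)=Me^{-\sigma t}$, and \eqref{eq:half} holds for large $H$. The rest of the argument is unchanged.
\end{proof}

\begin{remark}
Condition C3 compares two exponents. In time $t$, an agent is influenced by about $e^{gct}$ others. Changing norms on that set costs a factor $e^{gct/q}$, which the decay $e^{-\sigma t}$ has to absorb. If $g=0$, then C3 only asks for $c<\infty$, and $\lambda^\ast=\sigma$.
\end{remark}

\begin{remark}\label{rem:XR}
The conditions of \citet{XR22,XR22b} give $\nu(0)\le\underline\sigma-\bar\sigma<0$, where $\bar\sigma>\underline\sigma\ge 0$ are their constants. For $w=0$ they also give $\dot u\le-\bar\sigma u+\underline\sigma\bar u$, with $u=\abs{e}_{p,\infty}$. By Lemma~\ref{lem:halanay}, C2 and C3 then hold with $q=\infty$. Proposition~\ref{prop:main} therefore contains these scalability criteria, although their explicit constants are better in that special case. For $c<\infty$ it adds that the effect of a disturbance at agent $j$ on agent $i$ is of order $e^{-\gamma\rho_{ij}}$.
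\end{remark}

Any method can be used to check C2, including delay-dependent ones (see Section~\ref{sec:application}). The next corollary is a Jacobian test with explicit constants. For $p=q=2$ and no delay, its hypothesis is contraction in a constant, uniformly conditioned Euclidean metric, which need not be block diagonal.

\begin{corollary}\label{cor:jac}
Assume C1 and one common delay, and let $A:=(A_{ij}^{(0)})$ and $B:=(A_{ij}^{(1)})$. Let $\norm{\cdot}$ and $\mu$ be induced by $\abs{\cdot}_{p,q}$. Suppose that there are constant matrices $\Theta_N$ such that, for all $N$ and all arguments,
\[
\norm{\Theta_N}\norm{\Theta_N^{-1}}\le M,\qquad\mu(\Theta_NA\Theta_N^{-1})\le-\bar\sigma,\qquad\norm{\Theta_NB\Theta_N^{-1}}\le\underline\sigma<\bar\sigma .
\]
Then C2 holds, with $\sigma>0$ the root of $\sigma-\bar\sigma+\underline\sigma e^{\sigma\tm}=0$. If C3 also holds and $q<\infty$, choose $\theta,v>0$ with $\nu_+(\theta)<\theta v$ and $gv<q\sigma$. Then
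\[
\max_i\abs{e_i(t)}_p\le\phi(t-s)\max_j[e_j]_s+\Bigl(\int_0^\infty\phi\Bigr)\max_j\norm{\tilde w_j}_{\sL^p_\infty},
\]
where $\phi(t):=MV(vt)^{1/q}e^{-\sigma t}+e^{-(\theta v-\nu_+(\theta))t}$ decays exponentially.
\end{corollary}
\begin{proof}
Average the Jacobians between $e$ and $0$, and apply Lemma~\ref{lem:halanay} to $u=\abs{\Theta_Ne}_{p,q}$ with $\nu=-\sigma$. This gives
\begin{equation}\label{eq:iss}
\abs{e(t)}_{p,q}\le Me^{-\sigma(t-s)}\abs{[e]_s}_q+M\int_s^te^{-\sigma(t-t')}\abs{\tilde w(t')}_{p,q}\,dt',
\end{equation}
and hence C2. Next fix $i$ and $t$. Let $\hat e$ keep the history of agent $j$ if $\rho_{ij}\le v(t-s)$, and the input $\tilde w_j(t')$ if $\rho_{ij}\le v(t-t')$. Set all its other data to zero. Bounding $\hat e_i(t)$ by \eqref{eq:iss} produces the first term of $\phi$. Bounding $e_i(t)-\hat e_i(t)$ by Lemma~\ref{lem:cone} produces the second.
\end{proof}

When $g=0$ the criterion is exact. In the next statement only the graphs have to be undirected. The couplings may be one-directional, since enlarging the sets $\sN_i$ does not change $c$.

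\begin{corollary}\label{cor:iff}
Assume C1, $c<\infty$, and an undirected topology with $g=0$. The following are equivalent: (a) the network is exponentially scalable; (b) C2 holds for some $q\in[1,\infty]$; (c) C2 holds for every $q\in[1,\infty]$. The supremum of the admissible rates is the same in (a) and for each $q$.
\end{corollary}
\begin{proof}
Clearly (c) implies (b). By Proposition~\ref{prop:main}, (b) implies (a) with every rate below $\sigma$. If (a) holds with rate $\sigma$, then C2 holds with $q=\infty$, so \eqref{eq:main} holds for every $\lambda<\sigma$ with some $\gamma>0$. For $q<\infty$ and $w=0$, it follows that
\[
\sum_i\abs{e_i(t)}_p^q\le C^qe^{-q\lambda(t-s)}\sum_j[e_j]_s^q\sum_ie^{-q\gamma\rho_{ij}}.
\]
The inner sum is at most $\sum_{r\ge0}V(r)e^{-q\gamma r}$, which is finite because $g=0$. This proves (c) with rate $\lambda$.
\end{proof}

We turn to the optimality of C3 and \eqref{eq:rate}. Suppose that the diagonal terms in \eqref{eq:nu} are bounded by $a$ and the off-diagonal sum by $K$, so that $\nu(\theta)\le a+Ke^\theta$. Diagonal dominance covers $a+K<0$. The next result deals with $a+K>0$.

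\begin{proposition}\label{prop:sharp}
Fix any topology with $0<g<\infty$, any $n,m,p$, and any $q\in[1,\infty)$, $\sigma>0$, $K>0$ and $a>-K$. Let $\bar c$ and $\bar\lambda$ be given by \eqref{eq:speed} and \eqref{eq:rate} with $a+Ke^\theta$ in place of $\nu(\theta)$. Let $\mathcal C$ be the class of networks on this topology that satisfy C1, C2 with these $q,\sigma$ and some $M$, and $\nu(\theta)\le a+Ke^\theta$ for all $\theta\ge0$.
\begin{itemize}
\item[(i)] If $g\bar c>q\sigma$, then some network in $\mathcal C$ is not scalable.
\item[(ii)] If $g\bar c\le q\sigma$ and $\lambda>\bar\lambda$, then some network in $\mathcal C$ is not exponentially scalable with rate $\lambda$.
\end{itemize}
These networks can be chosen linear and delay-free, with coefficients that are piecewise constant in time.
\end{proposition}

For comparison, if $g\bar c<q\sigma$, then Proposition~\ref{prop:main} makes every network in $\mathcal C$ exponentially scalable with every rate below $\bar\lambda$.

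\begin{proof}
Put $\eta:=g/q$ and $\Lambda(v):=a+v-v\ln(v/K)$. This is the growth exponent of the chain $\dot x_i=ax_i+Kx_{i+1}$ seen by an observer moving at speed $v$, in the sense of \citet{DK87}. We take $t_0=0$ and $n=1$. For $n>1$, use $n$ identical copies. Steps 1--5 prove the following claim.

\smallskip
\noindent\emph{Claim.} Let $v,\sigma'>0$ satisfy $\eta v-\sigma'<\Lambda(v)$. Then some linear delay-free network satisfies C1, C2 with rate $\sigma'$, and $\nu(\theta)\le a+Ke^\theta$, and has the following property. Along a sequence $N\to\infty$ there are times $t_N\to\infty$ and undisturbed solutions, with uniformly bounded initial errors, such that
\begin{equation}\label{eq:lower}
\max_i\abs{x_i(t_N)-x_i^\ast(t_N)}\ge e^{(\eta v-\sigma'-o(1))t_N}.
\end{equation}

\smallskip
\noindent\emph{Step 1: constants.} Choose $a'<a$ with $\eta v-\sigma'<\Lambda(v)-(a-a')$. For a positive integer $L$, put $H:=L/v$. As $L\to\infty$, Stirling's formula and \eqref{eq:growth} give
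\[
\frac1H\ln\frac{e^{a'H}(KH)^L}{L!}\to\Lambda(v)-(a-a'),\qquad
\frac1H\ln\bigl(V(L)^{1/q}e^{-\sigma'H}\bigr)\to\eta v-\sigma'.
\]
We can therefore fix $L$ and $K'\in(0,K]$ such that
\begin{equation}\label{eq:tune}
\frac{e^{a'H}(K'H)^L}{L!}=V(L)^{1/q}e^{-\sigma'H}.
\end{equation}
We also fix $b>\max\{\sigma',-a'\}$.

\smallskip
\noindent\emph{Step 2: a tree.} For each integer $r\ge1$, some ball $\{j:\rho_{oj}\le r\}$ has at least $e^{gr}$ agents. One of its $r+1$ spheres has at least $e^{gr}/(r+1)$ agents. Rounding its radius down to a multiple $R=JL$ of $L$ reduces this number by a factor of at most $V(L)$. Let $S:=\{j:\rho_{oj}=R\}$. As $r\to\infty$, $\card(S)\to\infty$, and hence $R\to\infty$ and $N\to\infty$. Moreover
\begin{equation}\label{eq:sphere}
\ln\card(S)\ge(g-o(1))R .
\end{equation}
Pass to a subsequence with distinct sizes $N$. For all other sizes, the matrix $G$ below is $-bI$.

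Give each $j$ with $1\le\rho_{oj}\le R$ one parent $i$, with $\rho_{oi}=\rho_{oj}-1$ and $j\in\sN_i$. Keep only $S$ and its ancestors. Let $\ell_j$ be the number of descendants of $j$ in $S$, with $\ell_j=1$ on $S$. For $0\le k\le J$, let $\Sigma_k$ be the set of tree nodes at distance $R-kL$ from $o$, so that $\Sigma_0=S$ and $\Sigma_J=\{o\}$. For $k\ge1$, let $B_k$ consist of $\Sigma_{k-1}$, $\Sigma_k$ and the tree nodes between them. For $i\in\Sigma_k$, let $D(i)$ be the set of its descendants in $\Sigma_{k-1}$. These sets are disjoint, $\card D(i)\le V(L)$, and $\sum_{j\in D(i)}\ell_j=\ell_i$.

For a fixed $k$, define weights on $B_k$. For $i\in\Sigma_k$ and $j\in D(i)$, put
\[
\pi_i:=1,\qquad \pi_j:=V(L)^{-1/q}(\ell_j/\ell_i)^{1-1/q}.
\]
The weight of an intermediate node is the sum of the weights of its children. H\"older's inequality gives $\sum_{j\in D(i)}\pi_j\le1$. Let $P_k$ be the $N\times N$ matrix whose entry $(u,u')$ is $\pi_{u'}/\pi_u$ if $u,u'\in B_k$ and $u'$ is a child of $u$, and zero otherwise. Its row and column sums are at most $1$, so $\norm{P_k}_q\le1$. Also $(P_k^L)_{ij}=\pi_j$ for $j\in D(i)$.

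\smallskip
\noindent\emph{Step 3: a system that concentrates the error.} Let $\Pi_k$ be the coordinate projection onto $B_k$. Consider $\dot x=G(t)x$, where
\[
G(t):=-bI+(a'+b)\Pi_k+K'P_k\quad\text{for }(k-1)H\le t<kH,\quad 1\le k\le J,
\]
and $G(t):=-bI$ for $t\ge JH$. The diagonal entries of $G$ are at most $a'$, and its off-diagonal row sums are at most $K$. During the $k$-th interval, the agents of $B_k$ evolve on their own with the matrix $a'I+K'P_k$. Only the $L$-th power of $P_k$ links $\Sigma_{k-1}$ to $\Sigma_k$. By \eqref{eq:tune}, the block of the transition matrix over this interval that maps $\Sigma_{k-1}$ to $\Sigma_k$ is
\begin{equation}\label{eq:transfer}
(\Phi_kx)_i=e^{-\sigma'H}\sum_{j\in D(i)}(\ell_j/\ell_i)^{1-1/q}x_j .
\end{equation}
H\"older's inequality gives $\norm{\Phi_k}_q\le e^{-\sigma'H}$.

Let $x(0)$ be the indicator vector of $S$. The nodes of $B_{k+1}\setminus\Sigma_k$ lie in no earlier block, so their states are zero at time $kH$. By \eqref{eq:transfer} and induction, $x_i(kH)=e^{-\sigma'kH}\ell_i^{1/q}$ on $\Sigma_k$. At $t_N:=JH=R/v$ we get $x_o(t_N)=e^{-\sigma't_N}\card(S)^{1/q}$. By \eqref{eq:sphere}, this is the lower bound in \eqref{eq:lower}.

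\smallskip
\noindent\emph{Step 4: uniform stability in the $q$-norm.} Below, $C_0,\dots,C_4$ are uniform constants. Since $\norm{G(t)}_q$ is uniformly bounded, every transition matrix over a time of at most $H$ has norm at most $C_0$. It therefore suffices to consider solutions started at $s=k_0H$, with $k_0<J$ and $\abs{x(s)}_q=1$. For $k_0\le k\le J$, let $y_k$ be the $q$-norm of $x(kH)$ restricted to $\Sigma_k$. The states on $B_{k+1}\setminus\Sigma_k$ decay with rate $b$ until time $kH$. Hence
\[
y_{k+1}\le e^{-\sigma'H}y_k+C_0e^{-b(k-k_0)H},\qquad y_{k_0}\le1.
\]
As $b>\sigma'$, this gives $y_k\le C_1e^{-\sigma'(k-k_0)H}$. So, for $k<J$ and $kH\le t<(k+1)H$,
\[
\abs{\Pi_{k+1}x(t)}_q\le C_0\bigl(y_k+e^{-b(k-k_0)H}\bigr)\le C_2e^{-\sigma'(t-s)}.
\]
On this interval $\dot x+bx=((a'+b)I+K'P_{k+1})\Pi_{k+1}x$, and after time $JH$ we have $\dot x+bx=0$. Thus $\abs{\dot x+bx}_q\le C_3e^{-\sigma'(t-s)}$ for $t\ge s$. Using $b>\sigma'$ again, we conclude that $\abs{x(t)}_q\le C_4e^{-\sigma'(t-s)}$.

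\smallskip
\noindent\emph{Step 5: the multiplex layers.} We let the layers act as a disturbance observer, cf.\ \citet{KRK10}. Choose a polynomial $z^m+\beta_1z^{m-1}+\dots+\beta_m$ with distinct real roots, all at most $-b$. Put $\beta_0:=1$, $\beta_{m+1}:=0$ and
\[
f_i:=0,\qquad x^\ast:=0,\qquad h_{i,k}:=\beta_k(G(t)x)_i-\beta_{k+1}x_i,\quad k=0,\dots,m .
\]
Then C1 holds. For $w=0$, the variables $\xi_{i,k}:=\zeta_{i,k}-\beta_kx_i$, with $\xi_{i,m+1}:=0$, satisfy
\[
\dot x_i=(G(t)x)_i+\xi_{i,1},\qquad\dot\xi_{i,k}=\xi_{i,k+1}-\beta_k\xi_{i,1}.
\]
The matrix of the $\xi_i$-system has the chosen roots as its eigenvalues. Let $U$ be a matrix of eigenvectors, and define $T_i$ by $e_i=(x_i,\varepsilon^{-1}U^{-1}\xi_i)$. Then $A_{ii}^{(0)}$ is a diagonal matrix with entries at most $a'$, plus a fixed matrix times $\varepsilon$. For a small uniform $\varepsilon>0$ we get $\mu_p(A_{ii}^{(0)})\le a$. For $j\ne i$, the only nonzero entry of $A_{ij}^{(0)}$ is $G_{ij}$. Hence $\nu(\theta)\le a+Ke^\theta$. The $\xi_i$ decay with rate $b>\sigma'$, so Step~4 and variation of constants give C2 with rate $\sigma'$. The solution of Step~3, with $\xi=0$ and a constant history, gives \eqref{eq:lower}. This proves the claim.

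\smallskip
\noindent\emph{Step 6: choice of $v$ and $\sigma'$.} Since $a+K>0$, the function $(a+Ke^\theta)/\theta$ has a minimizer $\theta_c>0$. Its derivative vanishes there, which gives $\bar c=Ke^{\theta_c}>K$ and $\Lambda(\bar c)=0$. Also, $\Lambda$ decreases strictly to $-\infty$ on $[K,\infty)$.

In case (i), pick $v$ with $\max\{K,\sigma/\eta\}<v<\bar c$, so that $\Lambda(v)>0$. Then pick $\sigma'$ with $\max\{\sigma,\eta v-\Lambda(v)\}<\sigma'<\eta v$. The network of the claim lies in $\mathcal C$, and the right-hand side of \eqref{eq:lower} is unbounded. This contradicts the first estimate of Definition~\ref{def:scal}.

In case (ii), the function $\Lambda(v)-\eta v+\sigma$ is nonnegative at $\bar c$. It thus has a zero $\bar v\ge\bar c$ and is positive on $[K,\bar v)$. For $\bar\theta:=\ln(\bar v/K)>0$ we have $a+Ke^{\bar\theta}=(\eta+\bar\theta)\bar v-\sigma$. Inserting $\bar\theta$ in \eqref{eq:rate} gives $\bar\lambda\ge\sigma-\eta\bar v$. Since $\lambda>\bar\lambda$, some $v\in(K,\bar v)$ satisfies $\sigma-\eta v<\lambda$. The claim applies with this $v$ and $\sigma'=\sigma$, and \eqref{eq:lower} excludes the rate $\lambda$.
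\end{proof}

\begin{remark}\label{rem:lti}
Fix $q<\infty$ and a topology of bounded degree. Then C1, C2 and $c<\infty$ imply scalability for all networks on it if and only if $g=0$. Time variation is not needed for this statement. On the tree of Step~2, let $P_{ij}:=(\ell_j/\ell_i)^{1-1/q}$ if $j$ is a child of $i$, and $P_{ij}:=0$ otherwise. By H\"older's inequality, $\norm{P}_q\le1$ and the row sums of $P$ are at most $V(1)^{1/q}$. So $G:=-(\sigma+v)I+vP$ has $\mu_q(G)\le-\sigma$. Starting from the indicator of $S$,
\[
x_o(R/v)=e^{-\sigma R/v}\card(S)^{1/q}\,e^{-R}R^R/R!,
\]
which is unbounded if $gv>q\sigma$. Step~5 adds the layers as before.
\end{remark}

\section{Application}\label{sec:application}

We return to the formation problem of \citet{XR22}. In their design, every robot measures its offset from the leader without delay. Here only some robots measure that offset, and every measurement may be delayed.

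\subsubsection*{Robot dynamics.}
After feedback linearization, the hand position $x_i\in\R^2$ of a unicycle is a single integrator \citep{LBY03}. As in \citet{XR22}, the reference velocity $v_l(t)$ is fed forward to all robots. This gives \eqref{eq:agent} with $f_i=v_l(t)$. The desired position $x_i^\ast$ is a constant offset from the leader, and we write $\tilde x_i:=x_i-x_i^\ast$. The topology is undirected, with $g=0$ and $\card(\sN_i)\le\bar N$. Robot $i$ is \emph{pinned} if it measures $\tilde x_i$. We then put $\chi_i=1$, and otherwise $\chi_i=0$. Let $\bar\rho\in[0,\infty]$ be the supremum, over $N$ and $i$, of the distance from $i$ to the nearest pinned robot.

\subsubsection*{Protocol design.}
Each robot forms the signal
\[
y_i(t):=\chi_i\tilde x_i(t-\tau_{i}(t))+\sum_{j\in\sN_i}\psi\bigl(\tilde x_i(t-\tau_{ij}(t))-\tilde x_j(t-\tau_{ij}(t))\bigr).
\]
The delays lie in $[0,\tm]$, and $\tau_{ij}$ may differ from $\tau_{ji}$. The function $\psi$ is odd and $C^1$, with $\norm{\partial\psi/\partial z}_2\le\psi_1$ and $z\T\psi(z)\ge\psi_0\abs{z}_2^2$ for some $\psi_0\ge0$. It need not be monotone. We put
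\[
\alpha:=1\ \text{ if }\bar\rho=0,\qquad
\alpha:=\frac{\min\{1,\psi_0\}}{(\bar\rho+1)V(\bar\rho)}\ \text{ if }0<\bar\rho<\infty,\qquad
\kappa:=\frac{1+2\psi_1\bar N}{\alpha}.
\]

\begin{proposition}\label{prop:robots}
Consider the formation above with any $m\ge1$ and $\tm\ge0$.
\begin{itemize}
\item[(i)] Suppose that $\bar\rho=0$, or that $\bar\rho<\infty$ and $\psi_0>0$. Let $\omega>0$ satisfy $6\kappa^2(m+1)^{3/2}\omega\tm\le1$, and let
\begin{equation}\label{eq:gains}
h_{i,k}:=-\frac{\omega^{k+1}}{\alpha}\binom{m+1}{k+1}y_i,\qquad k=0,\dots,m .
\end{equation}
Then the network is exponentially scalable with every rate $\lambda<\omega/4$, and \eqref{eq:main} holds with $\gamma>0$.
\item[(ii)] If $\bar\rho=\infty$, then no protocol $h_{i,k}=-K_ky_i$ with constant gains $K_k$ independent of $N$ is scalable.
\end{itemize}
\end{proposition}

For ramps ($m=2$), the gains are $(3\omega,3\omega^2,\omega^3)/\alpha$. These binomial gains, and the quadratic form used below, are those of the high-gain observer of \citet{GHO92}.

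\begin{proof}
Take $T_i=I$. In both parts C1 holds, and $\nu(\theta)<\infty$ for all $\theta$ because the Jacobians and the degrees are bounded. In this proof $\abs{\cdot}$ is the Euclidean norm.

(i) By Proposition~\ref{prop:main}, it is enough to prove C2 with $q=2$ and $\sigma=\omega/4$. Let $w=0$, and let $Y(\tilde x)$ be the value of $y$ when all delays vanish. The matrix $I+\psi_1(\text{degree matrix}+\text{adjacency matrix})$ has norm at most $\alpha\kappa$, so $\abs{Y(\tilde x)}\le\alpha\kappa\abs{\tilde x}$. Since $\psi$ is odd,
\begin{equation}\label{eq:coercive}
\tilde x\T Y(\tilde x)\ge\sum_i\chi_i\abs{\tilde x_i}^2+\psi_0\sum_{\text{edges }\{i,j\}}\abs{\tilde x_i-\tilde x_j}^2\ge\alpha\abs{\tilde x}^2 .
\end{equation}
The last inequality is clear if $\bar\rho=0$. Otherwise, join each robot to a pinned one by a path of at most $\bar\rho$ edges, and apply the Cauchy--Schwarz inequality along the path. Each edge and each pinned robot is used by at most $V(\bar\rho)$ paths, which gives the stated $\alpha$.

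Let $z^0:=\tilde x$, and let $z^k$ stack the $\zeta_{i,k}$. Define $\xi_0,\dots,\xi_m$ by the triangular relations $z^k=\omega^k\sum_{j=k}^m\binom jk\xi_j$, whose coefficients do not depend on $N$. The identity $\sum_{j<l}\binom jk=\binom l{k+1}$ shows that the closed loop is
\[
\dot\xi_j=\omega\sum_{l>j}\xi_l-\frac\omega\alpha y,\qquad\tilde x=\sum_j\xi_j .
\]
Put $U:=\sum_j\abs{\xi_j}^2$, $\Delta:=(y-Y(\tilde x))/\alpha$ and $Z:=\max\{U,\abs{\Delta}^2\}$. By \eqref{eq:coercive},
\begin{equation}\label{eq:lyap}
\dot U=\omega\bigl(\abs{\tilde x}^2-U\bigr)-\frac{2\omega}\alpha\tilde x\T y
\le\omega\bigl(-U-\abs{\tilde x}^2+2\abs{\tilde x}\abs{\Delta}\bigr)\le-\omega U+\omega\abs{\Delta}^2 .
\end{equation}
Next, $\dot{\tilde x}=\omega\sum_jj\xi_j-(m+1)\omega(Y/\alpha+\Delta)$. Since $\abs{\tilde x}^2\le(m+1)U$ and $\kappa\ge1$, we get $\abs{\dot{\tilde x}}\le3\kappa(m+1)^{3/2}\omega\sqrt Z$. For $t\ge s+\tm$, put $\delta_i:=\int_{t-\tm}^t\abs{\dot{\tilde x}_i}$. Then $\alpha\abs{\Delta_i(t)}\le\delta_i+\psi_1\sum_{j\in\sN_i}(\delta_i+\delta_j)$. Minkowski's inequality and the bound on $\omega$ give
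\begin{equation}\label{eq:delta}
\abs{\Delta(t)}\le\kappa\int_{t-\tm}^t\abs{\dot{\tilde x}}\le\frac12\sup_{[t-\tm,t]}\sqrt Z .
\end{equation}
Let $\bar Z(t):=\sup_{s\le t'\le t}e^{\omega(t'-s)/2}Z(t')$. Note that $e^{\omega\tm/2}\le e^{1/12}<4/3$. For $s+\tm\le t'\le t$, first \eqref{eq:delta} and then \eqref{eq:lyap} yield
\[
e^{\omega(t'-s)/2}\abs{\Delta(t')}^2\le\tfrac13\bar Z(t),\qquad
e^{\omega(t'-s)/2}U(t')\le\bar Z(s+\tm)+\tfrac23\bar Z(t).
\]
Hence $\bar Z(t)\le3\bar Z(s+\tm)$ for all $t\ge s$.

To bound $\bar Z(s+\tm)$, let $E(t)$ be the Euclidean norm of the vector with entries $\max_{[s-\tm,t]}\abs{e_i}$. We have $\abs{y(t)}\le\alpha\kappa E(t)$, so $\abs{\dot e(t)}\le C_0E(t)$ with a uniform $C_0$. Minkowski's inequality gives $E(t)\le E(s)+C_0\int_s^tE$. By Gronwall's inequality, $\bar Z(s+\tm)\le C_1E(s)^2$ with a uniform $C_1$. Therefore $U(t)\le3C_1e^{-\omega(t-s)/2}E(s)^2$, which gives C2.

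(ii) Fix $\bar z$ with $\abs{\bar z}_p=1$. The constant state $\hat e_j=(\bar z,0,\dots,0)$, for all $j$, solves \eqref{eq:error} with a uniformly bounded input $\hat w$ that vanishes at the unpinned robots. Let $e$ have the same history and zero input. By Lemma~\ref{lem:cone} with $\theta=1$, a robot $i$ at distance at least $r$ from all pinned robots satisfies $\abs{\tilde x_i(t)-\bar z}_p\le C(t)e^{-r}$, where $C(t)$ does not depend on $N$. As $r$ is arbitrary, $\sup_{N,i}\abs{\tilde x_i(t)}_p\ge1$ for every $t$. No $\mathcal{KL}$ bound can hold.
\end{proof}

\begin{remark}
Diagonal dominance cannot certify these protocols when all measurements are delayed. In that case $A_{ii}^{(0)}$ is similar to the nilpotent matrix of a chain of integrators, so $\mu_p(A_{ii}^{(0)})\ge0$ for every $p$ and every $T_i$. The same obstruction arises without delays if the $T_i$ are equal and one robot $i$ is unpinned. Then $\sum_jA_{ij}^{(0)}$ is nilpotent, and $\nu(0)\ge\mu_p(\sum_jA_{ij}^{(0)})\ge0$.
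\end{remark}

\section{Conclusions}

For delayed nonlinear networks with multiplex protocols, diagonal dominance can be replaced by uniform exponential stability in a $q$-norm, provided that $g$ and $c$ are finite and $gc<q\sigma$. Polynomial disturbances are then rejected, and the effect of residual ones fades exponentially with distance. On undirected topologies with $g=0$, and for finite $c$, this characterizes exponential scalability. On every bounded-degree topology with $g>0$, the threshold and the rate are optimal in the worst case over time-varying networks, although an individual network may be scalable beyond the threshold. We have not decided whether scalability always holds at $gc=q\sigma$, nor found the exact threshold for time-invariant networks.

\end{document}
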